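\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf{1}}

\title{Exact Recovery in Binary Cyclic Gradient Coding:\\ A Sliding Window Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the exact recovery theorem for binary cyclic gradient coding (BCGC), due to Ou-azzou, Kissami and Bergou. For $n$ workers and $s$ stragglers, the theorem says that the messages of a set of workers add up to the full gradient precisely when the set is a congruence class modulo $s+1$, and that the recovery threshold is $n-s$. We read the encoding matrix by columns. Apart from the first $s$, the columns are the windows of $s+1$ consecutive workers, and a set that meets every window once is a congruence class. The proof covers all $0\le s<n$ and needs no auxiliary result. The same observation determines all real decoding vectors and the rank of the matrix, and shows that no decoder can finish before a class is complete. It also settles the cases left out of the original comparison with fractional repetition codes.
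\end{abstract}

\begin{IEEEkeywords}
Gradient coding, stragglers, recovering sets, recovery threshold, fractional repetition codes, consecutive ones.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In distributed gradient descent, a master adds up gradients that several workers compute on parts of a dataset. A few slow workers, called stragglers, can hold up every iteration. Gradient coding \cite{Tandon2017} stores each part on several workers, so that any $n-s$ of the $n$ responses determine the sum.

Some exact gradient codes use real or complex coefficients, as do the cyclic repetition scheme \cite{Tandon2017} and the schemes built from cyclic MDS codes \cite{Raviv2017}. Others use only additions. These include the fractional repetition code (FRC) \cite{Tandon2017}, which requires $(s+1)\mid n$, and its generalization GFRC \cite{Charalambides2021}, which spreads one copy of the data over each congruence class of workers modulo $s+1$. For $(s+1)\mid n$, Sarmasarkar, Lalitha and Karamchandani showed that additions also suffice with a cyclic assignment of the data (take $\alpha=1$ in \cite[Th.~5]{Sarmasarkar2021}).

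Ou-azzou, Kissami and Bergou \cite{BCGC} introduced \emph{binary cyclic gradient coding} (BCGC), a cyclic scheme of this kind for all $0\le s<n$. Their main theorem \cite[Th.~III.6]{BCGC} identifies the sets of workers whose messages add up to the gradient, and gives the recovery threshold. Their proof, the only earlier proof of the full statement that we know, works with the rows of the encoding matrix. It treats them as arcs of a circle, shows that each arc in a partition of the circle forces the next one, and follows the arcs until the circle closes.

We work with the columns instead. Everything that wraps around the circle lies in the first $s$ columns, and these can be ignored when proving that a recovering set is a class. The other columns say that the set contains exactly one of any $s+1$ consecutive workers. Such a set has period $s+1$, so it is a class.

The ingredients have precedents. Subtracting neighboring constraints is a classical way to handle matrices with consecutive ones, associated with Veinott and Wagner \cite{Veinott1962}; see \cite{Bartholdi1980} for circular ones. In gradient coding, the closest argument is the proof of \cite[Th.~6]{Sarmasarkar2021}. There a banded system is solved for one straggler pattern, and the periodicity of its solution rules out certain partial recovery schemes. The pigeonhole argument for straggler tolerance is that of \cite{Tandon2017,Charalambides2021}, and the lower bound obtained by removing all holders of one chunk goes back to \cite{Tandon2017}. What we add is the reduction of the theorem of \cite{BCGC} to the banded part of its matrix.

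Our contributions are the following.
\begin{itemize}
\item \textbf{Exact recovery.} We prove \cite[Th.~III.6]{BCGC} in full, directly from the definition of the scheme (Theorem~\ref{thm:main}).
\item \textbf{Arbitrary decoders.} The argument applies to real coefficients as well. It gives all decoding vectors and the rank $n-s$, and shows that even a nonlinear decoder needs a complete class (Proposition~\ref{prop:real} and Corollary~\ref{cor:any}).
\item \textbf{Comparison with FRC and GFRC.} Counting columns reproves the second theorem of \cite{BCGC} and extends it to all $1\le s\le n-2$. The only equivalence occurs at $(n,s)=(3,1)$ (Theorem~\ref{thm:equiv}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:bcgc} proves the recovery theorem and then derives its algebraic companions. Section~\ref{sec:compression} records a consequence for compressed messages, and Section~\ref{sec:conclusion} concludes.

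\section{Preliminaries}\label{sec:prelim}

This section sets out the model of \cite{Tandon2017} in the notation of \cite{BCGC}. Fix integers $0\le s<n$. Let $[m]:=\{0,\ldots,m-1\}$, with $[0]=\emptyset$. Vectors are rows, $\one_R$ is the indicator vector of $R\subseteq[n]$, and $\one:=\one_{[n]}$.

\subsection{Gradient coding}

There are $n$ workers and $n$ chunks of data. Chunk $l\in[n]$ has a partial gradient $\mathbf g_l$, treated as an arbitrary vector of $\mathbb R^d$, and the master wants $\mathbf g:=\sum_l\mathbf g_l$. A scheme is given by an \emph{encoding matrix} $\mathbf B=(b_{i,l})\in\mathbb R^{n\times n}$ with rows $\mathbf b_i$. Worker $i\in[n]$ sends
\[
\widehat{\mathbf g}_i:=\sum_{l\in[n]}b_{i,l}\,\mathbf g_l .
\]
A \emph{decoding vector} for $I\subseteq[n]$ is a vector $\mathbf a\in\mathbb R^n$ that vanishes outside $I$ and satisfies $\mathbf a\mathbf B=\one$. It gives $\mathbf g=\sum_{i\in I}a_i\widehat{\mathbf g}_i$.

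More generally, $\mathbf g$ is \emph{recoverable from $I$} if some function of the messages $(\widehat{\mathbf g}_i)_{i\in I}$, linear or not, equals $\mathbf g$ for all values of the partial gradients. The \emph{recovery threshold} is the least $m$ for which $\mathbf g$ is recoverable from every set of $m$ workers.

\subsection{Binary gradient coding}

In a binary scheme, $\mathbf b_i=\one_{S_i}$ for a set $S_i\subseteq[n]$, the \emph{support} of worker $i$. We say that worker $i$ \emph{holds} the chunks in $S_i$. A \emph{binary recovering set} is a set $R\subseteq[n]$ with $\sum_{i\in R}\mathbf b_i=\one$, the addition being that of $\mathbb R$. The schemes considered here group the workers into the $s+1$ nonempty \emph{classes}
\[
K_j:=\{i\in[n]\mid i\equiv j \ (\mathrm{mod}\ s+1)\},\qquad 0\le j\le s .
\]
A class is \emph{complete} once all its workers have responded.

\section{Binary Cyclic Gradient Coding}\label{sec:bcgc}

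We first state the scheme and prove the recovery theorem. The second subsection contains further results, on which that proof does not depend.

\subsection{The encoding scheme and its recovering sets}

\begin{definition}[BCGC {\cite[Def.~III.3]{BCGC}}]\label{def:bcgc}
The support of worker $i\in K_j$ is
\begin{equation}\label{eq:support}
S_i:=\begin{cases}
\{i,\ldots,i+s\}, & i+s+1<n,\\
\{i,\ldots,n-1\}\cup[j], & i+s+1\ge n .
\end{cases}
\end{equation}
From now on, $\mathbf B$ is the matrix with rows $\mathbf b_i=\one_{S_i}$.
\end{definition}

\noindent The second line of \eqref{eq:support} applies to the last worker of $K_j$. In \cite{BCGC}, the same set is written as the $n-(i-j)$ consecutive residues modulo $n$ starting at $i$.

\begin{theorem}[Exact recovery {\cite[Th.~III.6]{BCGC}}]\label{thm:main}
Let $0\le s<n$.
\begin{enumerate}
\item For $R\subseteq[n]$, the following are equivalent:
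\begin{enumerate}
\item[(a)] $\sum_{i\in R}\mathbf b_i=\one$;
\item[(b)] the supports $S_i$, $i\in R$, partition $[n]$;
\item[(c)] $R$ is one of the classes $K_0,\ldots,K_s$.
\end{enumerate}
\item Every set $I$ of at least $n-s$ workers contains a class $K_j$. The vector $\one_{K_j}$ is then a decoding vector for $I$, and
\[
\sum_{i\in K_j}\sum_{l\in S_i}\mathbf g_l=\mathbf g .
\]
Thus any $s$ stragglers are tolerated. The recovery threshold is exactly $n-s$.
\end{enumerate}
\end{theorem}

\begin{proof}
The part $[j]$ in \eqref{eq:support} contains no chunk $l\ge s$. So for $s\le l<n$, both lines of \eqref{eq:support} say that $l\in S_i$ if and only if $i\le l\le i+s$. In other words, for every $t\in[n-s]$,
\begin{equation}\label{eq:window}
\text{the holders of chunk } t+s \text{ are } t,t+1,\ldots,t+s .
\end{equation}

\textit{Part (1).} Both (a) and (b) say that every chunk has exactly one holder in $R$. Each class $K_j$ has this property, since its supports cut the list $j,\ldots,n-1,0,\ldots,j-1$ into consecutive pieces.

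Conversely, if $R$ has this property, then by \eqref{eq:window} it meets every window $\{t,\ldots,t+s\}\subseteq[n]$ exactly once. Sliding the window one step replaces $t$ by $t+s+1$, so
\[
t\in R\iff t+s+1\in R\qquad(0\le t<n-s-1).
\]
Hence $R$ is a union of classes. It contains exactly one of $0,\ldots,s$, so it is a single class.

\textit{Part (2).} At most $s$ workers lie outside $I$, so one of the $s+1$ disjoint classes lies inside $I$, and part~(1) gives the decoding. On the other hand, by \eqref{eq:window}, none of the $n-s-1$ workers $s+1,\ldots,n-1$ holds chunk $s$. Changing $\mathbf g_s$ changes $\mathbf g$ but not their messages, so fewer than $n-s$ responses do not always suffice.
\end{proof}

\begin{example}[$n=8$, $s=2$]
The encoding matrix is
\[
\mathbf B=\left(\begin{array}{cc|cccccc}
1&1&1&0&0&0&0&0\\
0&1&1&1&0&0&0&0\\
0&0&1&1&1&0&0&0\\
0&0&0&1&1&1&0&0\\
0&0&0&0&1&1&1&0\\
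1&1&0&0&0&1&1&1\\
0&0&0&0&0&0&1&1\\
1&0&0&0&0&0&0&1
\end{array}\right).
\]
Its rows have three different weights, and two of them wrap around. To the right of the bar, however, the columns are just the six windows of three consecutive workers. The only sets meeting each window once are the classes $\{0,3,6\}$, $\{1,4,7\}$ and $\{2,5\}$.
\end{example}

\begin{remark}[Comparison with the original proof]
The equivalence of (a) and (b), the implication from (c) to (b), and the pigeonhole step are immediate, and we argue them as in \cite{BCGC}. The substance of the theorem is that (b) implies (c). For this, \cite{BCGC} first treats separately a worker that holds every chunk. It then proves by contradiction that $i\in R$ forces $(i+|S_i|)\bmod n\in R$, iterates this rule around the circle to find a class inside $R$, and finally uses the partition property of that class to exclude other workers. One slide of the window replaces these four steps. We use no class sizes, support lengths or arithmetic modulo $n$, and the threshold is read off a single column.
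\end{remark}

\subsection{Algebraic consequences and comparison with FRC and GFRC}

Sliding the window does not require the coefficients to be $0$ or $1$. It therefore describes the decoding vectors and the left kernel of $\mathbf B$ at once. The rank was computed in \cite[Prop.~III.10]{BCGC} by separate upper and lower bounds.

\begin{proposition}[Real decoding vectors]\label{prop:real}
Let $\mathbf a\in\mathbb R^n$ and $c\in\mathbb R$. Then $\mathbf a\mathbf B=c\one$ if and only if
\begin{equation}\label{eq:real}
\mathbf a=\sum_{j=0}^s c_j\one_{K_j}\quad\text{for some reals $c_j$ with}\quad\sum_{j=0}^s c_j=c .
\end{equation}
In particular, $\rank\mathbf B=n-s$.
\end{proposition}

\begin{proof}
If $\mathbf a\mathbf B=c\one$, then \eqref{eq:window} gives $a_t+\cdots+a_{t+s}=c$ for all $t\in[n-s]$. Subtracting consecutive equations gives $a_t=a_{t+s+1}$ whenever $t+s+1<n$, so \eqref{eq:real} holds with $c_j=a_j$. The converse follows from $\one_{K_j}\mathbf B=\one$. The $s+1$ vectors $\one_{K_j}$ are independent, so the case $c=0$ shows that the left kernel has dimension $s$.
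\end{proof}

\noindent The decoder of \cite[Alg.~1]{BCGC} stops when the first class is complete. The next result shows that no exact decoder can stop earlier, whatever the order of the responses.

\begin{corollary}[Arbitrary decoders]\label{cor:any}
The gradient is recoverable from $I\subseteq[n]$ if and only if $I$ contains a class.
\end{corollary}

\begin{proof}
A class suffices by Theorem~\ref{thm:main}. Suppose that $I$ contains no class. In \eqref{eq:real} with $c=1$ some $c_j$ is nonzero, so $I$ has no decoding vector. Thus $\one$ lies outside the span of the rows $\mathbf b_i$, $i\in I$, and some $\mathbf x\in\mathbb R^n$ is orthogonal to these rows but not to $\one$. Fix a nonzero $\mathbf v\in\mathbb R^d$. The choices $\mathbf g_l=x_l\mathbf v$ and $\mathbf g_l=\mathbf 0$, $l\in[n]$, give the same messages on $I$ and different values of $\mathbf g$.
\end{proof}

\noindent For the comparison with FRC and GFRC, write $n=\ell(s+1)+r$ with $0\le r\le s$. Each class has $\ell$ or $\ell+1$ workers, and all have $\ell$ when $r=0$. We use the standard block assignment, as does \cite[Def.~III.11]{BCGC}.

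\begin{definition}[FRC and GFRC \cite{Tandon2017,Charalambides2021}]
For each $j$, cut the list $0,\ldots,n-1$ into $|K_j|$ consecutive blocks whose lengths differ by at most one, with the longer blocks first. Give these blocks, in order, to the workers of $K_j$. The resulting binary matrix $\mathbf B'$ is the FRC matrix if $r=0$ and the GFRC matrix if $r\ge1$.
\end{definition}

\noindent Matrices are \emph{permutation-equivalent} if they agree after reordering rows and columns. The following theorem contains \cite[Th.~III.12]{BCGC}, whose statement for GFRC leaves out $s=1$ and $n=s+2$.

\begin{theorem}[Comparison with FRC and GFRC]\label{thm:equiv}
While $\rank\mathbf B=n-s$, we have $\rank\mathbf B'=\ell$ if $r=0$ and $\rank\mathbf B'\le2\ell$ if $r\ge1$. For $1\le s\le n-2$, the matrices $\mathbf B$ and $\mathbf B'$ are permutation-equivalent if and only if $(n,s)=(3,1)$.
\end{theorem}

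\begin{proof}
The rank of $\mathbf B$ is given by Proposition~\ref{prop:real}. We count distinct columns, whose number is preserved by permutation-equivalence.
\begin{enumerate}
\item \emph{Columns of $\mathbf B'$.} Adjacent columns are equal unless some class cuts the list between them. If $r=0$, all classes make the same $\ell-1$ cuts, and there are $\ell$ distinct columns, with disjoint nonempty supports. If $r\ge1$, the two class sizes give at most $(\ell-1)+\ell$ cuts, hence at most $2\ell$ distinct columns. This proves the rank statements. Now let $1\le s\le n-2$. Then
\[
n-s=(\ell-1)(s+1)+r+1\ge2\ell-1+r ,
\]
so in both cases $\mathbf B'$ has at most $n-s$ distinct columns.

\item \emph{The case $n\ge s+3$.} The windows \eqref{eq:window} give $n-s$ distinct columns of $\mathbf B$. Chunk $0$ is held by worker $0$ but not by worker $1$, since $S_1=\{1,\ldots,s+1\}$. The only window containing $0$ also contains $1$, so column $0$ is a further distinct column. The matrices are therefore not equivalent.

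\item \emph{The case $n=s+2$.} Here $S_{n-1}=\{n-1\}$. No class has more than two workers, so every row of $\mathbf B'$ has weight at least $\lfloor n/2\rfloor$. This excludes equivalence for $n\ge4$. For $n=3$, both matrices have the supports $\{0,1\}$, $\{0,1,2\}$ and $\{2\}$.\qedhere
\end{enumerate}
\end{proof}

\section{Decoding under gradient compression}\label{sec:compression}

Suppose that worker $i$ sends $\mathcal C(\widehat{\mathbf g}_i)=\widehat{\mathbf g}_i+\boldsymbol\varepsilon_i$, where $\mathcal C$ is a compressor. A decoding vector $\mathbf a$ then returns $\mathbf g+\sum_i a_i\boldsymbol\varepsilon_i$. As noted in \cite[Prop.~IV.2]{BCGC}, the error is at most $\|\mathbf a\|_1\max_i\|\boldsymbol\varepsilon_i\|$. For BCGC, real coefficients cannot make the factor $\|\mathbf a\|_1$ smaller than binary ones do.

\begin{corollary}[Least decoding norm]
Let $K$ be a smallest class contained in $I$. Then $\one_K$ minimizes $\|\mathbf a\|_1$ over all real decoding vectors $\mathbf a$ for $I$.
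\end{corollary}

\begin{proof}
Write $\mathbf a$ as in \eqref{eq:real} with $c=1$. If $c_j\ne0$, then $K_j\subseteq I$, so $|K_j|\ge|K|$. Hence
\[
\|\mathbf a\|_1=\sum_j|c_j|\,|K_j|\ge|K|\sum_j|c_j|\ge|K|=\|\one_K\|_1 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the exact recovery theorem of \cite{BCGC} from one property of the encoding matrix: its last $n-s$ columns are the windows of $s+1$ consecutive workers. This property forces every decoding vector to have period $s+1$, whether or not $s+1$ divides $n$. It also gives the rank, the optimality of stopping at the first complete class, and a full comparison with FRC and GFRC. The convergence analysis and the experiments of \cite{BCGC} are separate from the recovery theorem, and we have not revisited them.

\end{document}
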